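# Locality and Efficiency of Splines in Marginal Longitudinal Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit spline estimation in the marginal nonparametric model with many subjects and a fixed number of observations on each. Welsh, Lin and Carroll (2002) argued that splines are non-local in this model, and that the true covariance is the working covariance of least asymptotic variance. We derive both conclusions for the cubic smoothing spline from one substitution in its normal equations. We work at an interior point, with $\lambda\to0$ and $n\lambda^{1/2}\to\infty$. The covariates have bounded bivariate densities and continuous marginal densities with a positive sum. Pointwise variances are compared at equal effective bandwidths and, for working independence, also at equal $\lambda$. Non-locality requires slightly smoother densities and an explicit non-degeneracy condition. For P-splines with fixed knots and a nonsingular design, efficiency requires only $\lambda\to0$. We also show that the matrix inequality originally used to express efficiency is false for smoothing splines.

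KEY WORDS: Clustered data; Equivalent kernels; Generalized least squares; P-splines; Smoothing splines; Working covariance.

Short title: Locality and Efficiency of Splines

## 1 INTRODUCTION

The aim of this paper is to explain, by a short and complete argument, why splines for longitudinal data are non-local and why they gain from modeling the correlation.

Independent subjects $i=1,\dots,n$ each supply responses $\mathbf Y_i\in\mathbb R^m$ and covariates $\mathbf X_i\in[0,1]^m$. Here $m\ge2$ is fixed and the $\mathbf X_i$ are identically distributed. With functions applied componentwise, the model is
$$E(\mathbf Y_i\mid\mathbf X_i)=g(\mathbf X_i),\qquad \operatorname{cov}(\mathbf Y_i\mid\mathbf X_i)=\Sigma .$$
The fit uses a working covariance $W^{-1}$. Both $\Sigma$ and $W$ are fixed positive definite $m\times m$ matrices.

Lin and Carroll (2000) found that conventional kernel estimators generally do best under working independence. Welsh, Lin and Carroll (2002), hereafter WLC, reached the opposite conclusion for splines and connected it with non-locality. They state no numbered theorem, and we take these two findings as their main result.

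Their arguments for smoothing splines have gaps. Their Appendix B passes from the precision matrix to the hat matrix by a one-to-one correspondence, which gives no lower bound on the weights. Their Appendix C needs a matrix $\mathbf B_1$ to be positive definite, but $\mathbf B_1=0$ for smoothing splines because the design matrix is a permutation matrix.

The closest earlier work, and the simplest proof of the smoothing spline variance result known to us, is Lin, Wang, Welsh and Carroll (2004). They represent the spline by iterated smoothing of pseudo-observations and show that it is asymptotically equivalent to the seemingly unrelated kernel estimator of Wang (2003). They then obtain its bias and variance. This route builds on the independent-data theory of Silverman (1984) and Nychka (1995). The variance formula below, its minimization, and the use of an integral equation for the non-local effect are due to Wang (2003) and Lin et al. (2004).

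Our contribution is the proof. We write down a candidate for the weight function and check that it nearly solves the normal equations. No iteration, auxiliary estimator or earlier equivalent kernel theorem is needed. The outside tools are the Riesz representation theorem, Sobolev's inequality on an interval, and the $n^{-1/2}$ uniform rate for an empirical distribution function.

Several devices are borrowed. The kernel and the variational description of the weights come from Silverman (1984). The bandwidth-dependent norm is used as in Eggermont and LaRiccia (2006). Bounding an error by a residual is standard in numerical analysis (Strang and Fix, 1973).

First, Section 2 gives the estimators and their exact weights. Second, Section 3 expands the weights and deduces non-locality. Finally, Section 4 treats efficiency. Section 5 discusses the scope of the results, and the proofs are in the appendices.

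## 2 Equivalent Kernels: Exact Form

### 2.1 Preliminaries

Fix $s\in(0,1)$. As in WLC, the equivalent kernel $\mathbf G_i=(G_{i1},\dots,G_{im})^T$ of a linear estimator is defined by
$$\hat g(s)=(nm)^{-1}\sum_i\mathbf G_i^T\mathbf Y_i .$$
Biases and variances of estimators are conditional on the covariates. The entries of $W$, $\Sigma$ and $\Sigma^{-1}$ are $w_{jl}$, $\sigma_{jl}$ and $\sigma^{jl}$. Unmarked integrals are over $[0,1]$, $\|\cdot\|_2$ is the $L^2[0,1]$ norm, and $H^2$ is the Sobolev space of functions with $v''\in L^2[0,1]$. Put
$$\langle u,v\rangle_n=\frac1n\sum_i u(\mathbf X_i)^TWv(\mathbf X_i),\qquad \langle u,v\rangle=E\{u(\mathbf X_1)^TWv(\mathbf X_1)\},\qquad |v|_n^2=\frac1n\sum_{i,j}v(X_{ij})^2 .$$

### 2.2 P-Splines

Let $Q_i$ be the matrix of a fixed spline basis evaluated at $\mathbf X_i$, and let $P$ be a fixed nonnegative definite penalty matrix. The estimated coefficients are
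$$\hat\Theta_W=\Big(\frac1n\sum_iQ_i^TWQ_i+\lambda P\Big)^{-1}\frac1n\sum_iQ_i^TW\mathbf Y_i .$$

### 2.3 Smoothing Splines

For $\lambda>0$, the smoothing spline $\hat g_W$ minimizes over $v\in H^2$
$$\frac1n\sum_i\{\mathbf Y_i-v(\mathbf X_i)\}^TW\{\mathbf Y_i-v(\mathbf X_i)\}+\lambda\int (v'')^2 .$$
If there are two distinct design points, $H^2$ is a Hilbert space, with its usual topology, under the inner product
$$A(u,v)=\langle u,v\rangle_n+\lambda\int u''v'' .$$
Hence there is a unique $R\in H^2$ with
$$A(R,v)=v(s)\quad\text{for all }v\in H^2. \tag{1}$$
The normal equations are $A(\hat g_W,v)=n^{-1}\sum_iv(\mathbf X_i)^TW\mathbf Y_i$. Taking $v=R$ gives
$$\hat g_W(s)=\frac1n\sum_iR(\mathbf X_i)^TW\mathbf Y_i,\qquad \mathbf G_i=mWR(\mathbf X_i). \tag{2}$$
Locality and efficiency are therefore both questions about the single function $R$.

## 3 Equivalent Kernels: Asymptotic Form

### 3.1 An Expansion of the Weights

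Let $f_j$ be the density of $X_{ij}$, and define
$$\eta(x)=\sum_jw_{jj}f_j(x),\qquad h=\{\lambda/\eta(s)\}^{1/4}.$$
We call $h$ the effective bandwidth. The conditions are as follows.

**(C1)** The $f_j$ are continuous and $\sum_jf_j>0$ on $[0,1]$. For $j\ne l$, the pair $(X_{ij},X_{il})$ has a bounded density $f_{jl}$.

**(C2)** $h\to0$ and $nh^2\to\infty$.

**(C3)** The $f_j$ are Lipschitz. For almost every $x$, each $f_{jl}(y,x)$ is continuous in $y$ at $y=s$.

Condition (C2) is Silverman's rate condition, adopted by WLC, written for a random design. The variance results do not use (C3).

The local part of $R$ is
$$k(x)=\frac1{h\,\eta(s)}K\Big(\frac{x-s}h\Big),\qquad K(t)=\tfrac12e^{-|t|/\sqrt2}\sin\Big(\frac{|t|}{\sqrt2}+\frac\pi4\Big).$$
Direct differentiation shows that $K\in C^2$, that $K''''=-K$ away from zero, and that $K'''$ jumps by one at zero. In particular, $\int_{\mathbb R}K=1$.

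The non-local part, defined under (C1) and (C3), is the function $b\in L^2$ satisfying
$$\langle b,v\rangle=-\int \psi v\quad\text{for all }v\in L^2,\qquad\text{where}\quad \psi(x)=\frac1{\eta(s)}\sum_{j\ne l}w_{jl}f_{jl}(s,x). \tag{3}$$
It exists and is unique by the Riesz theorem, since (C1) places $\langle v,v\rangle$ between two positive multiples of $\|v\|_2^2$. It does not depend on $n$ or $\lambda$.

**Theorem 1.** *Assume (C1) and (C2).*

*(a) $|R-k|_n=o_p(h^{-1/2})$.*

*(b) If (C3) also holds, then $|R-k-b|_n+\|R-k-b\|_2=o_p(1)$.*

The proof is in Appendix A.

### 3.2 Non-Locality

WLC call the spline non-local if an observation at a fixed distance from $s$ has, with positive limiting probability, an equivalent kernel bounded away from zero. Appendix B proves this by identifying the limit of the kernel.

**Theorem 2.** *Assume (C1)–(C3). Then*
$$\mathbf G_1\to\boldsymbol\Gamma:=mWb(\mathbf X_1)\quad\text{in probability}.$$
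*Let $\delta>0$, and suppose that $\psi$ is not almost everywhere zero on $\{x:|x-s|>\delta\}$. Then, for some $j$ and some $c>0$,*
$$\lim_{n\to\infty}\Pr(|G_{1j}|>c,\ |X_{1j}-s|>\delta)>0 .$$

The condition on $\psi$ makes precise the word "generally" in WLC's statement. Suppose some $f_{jl}(s,\cdot)$ has mass farther than $\delta$ from $s$. Then the condition fails only for $W$ in a proper linear subspace of the symmetric matrices. It holds, for example, for every exchangeable working covariance with nonzero correlation.

Some such condition is necessary. If $\psi=0$, as under working independence, then $b=0$ and $\mathbf G_1\to0$ in probability.

### 3.3 The Effect of Correlation

WLC also describe how non-locality varies with the correlations, and Theorem 2 reduces this to a calculation. Suppose, as in their numerical work, that the $X_{ij}$ are independent with a common positive Lipschitz density $f$. Then
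$$\psi=\Big(\frac{\mathbf 1^TW\mathbf 1}{\operatorname{tr}W}-1\Big)f,\qquad \langle1,v\rangle=\mathbf 1^TW\mathbf 1\int vf .$$
Thus (3) has a constant solution, and
$$\boldsymbol\Gamma=m\Big(\frac1{\mathbf 1^TW\mathbf 1}-\frac1{\operatorname{tr}W}\Big)W\mathbf 1. \tag{4}$$
Take $W=\Sigma^{-1}$ in the rest of this section.

*Correlation of the responses.* For exchangeable correlation $\rho$, each component of (4) equals
$$\gamma=\frac{(m-1)\rho}{1+(m-2)\rho}.$$
For $\rho>0$, non-locality therefore increases with $\rho$, as WLC observed.

*Near singularity.* Let $\Sigma$ be a $3\times3$ correlation matrix with $\rho_{12}=\rho_{23}=\rho\in(0,1)$ and $\rho_{13}=r$. As $r\downarrow2\rho^2-1$, the matrix $W/\operatorname{tr}W$ tends to the projection on $(1,-2\rho,1)^T$, so
$$\Gamma_1\to\frac3{2(1-\rho)}-\frac{3(1-\rho)}{1+2\rho^2}.$$
This is unbounded as $\rho\to1$, confirming that $c$ can be arbitrarily large.

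At $(\rho,r)=(0.8,0.3)$, the nearly singular case of WLC's Figure 4, we get $\boldsymbol\Gamma\approx(5.7,-8.6,5.7)^T$. Raising $r$ to $0.8$ makes every component $8/9$. Non-locality is therefore not increasing in each separate correlation.

*Dependence of the covariates.* Take exchangeable $\rho>0$. With independent covariates, $\Pr(|G_{1j}|>c)\to1$ for every $c<\gamma$. At these thresholds independence is a worst case, as WLC assert.

This does not extend to all thresholds. For any design satisfying (C1) and (C3) with the same marginals, taking $v=1$ in (3) gives $m^{-1}\sum_jE\Gamma_j=\gamma$. If every $\Gamma_j$ equals $\gamma$ almost surely, then (3) forces $\psi=-\gamma f$. So when $\psi$ is not proportional to $f$, some $\Gamma_j$ exceeds some $c>\gamma$ with positive probability. Under independence that probability is zero.

## 4 Efficiency Comparisons

### 4.1 The Optimal Working Covariance

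Put $\kappa=\int_{\mathbb R}K^2$ and
$$\tau=\sum_j(W\Sigma W)_{jj}f_j(s),\qquad \eta_T=\sum_j\sigma^{jj}f_j(s),\qquad \eta_I=\sum_jf_j(s)/\sigma_{jj}.$$

**Theorem 3.** *(a) Under (C1) and (C2), the smoothing spline satisfies*
$$nh\operatorname{var}\{\hat g_W(s)\}\ \overset{p}{\longrightarrow}\ \frac{\kappa\,\tau}{\eta(s)^2}\ \ge\ \frac\kappa{\eta_T}. \tag{5}$$
*Equality holds if $W\propto\Sigma^{-1}$, and only then if all $f_j(s)>0$. At a given effective bandwidth, the true covariance therefore minimizes the asymptotic variance.*

*(b) Under (C1) and (C2), let working independence, $W=\operatorname{diag}(1/\sigma_{jj})$, and the true covariance be used with the same $\lambda$. The ratio of the first variance to the second tends in probability to $(\eta_T/\eta_I)^{3/4}\ge1$. The inequality is strict if $\Sigma$ is not diagonal and all $f_j(s)>0$.*

*(c) For a P-spline with fixed knots, assume only that $E(Q_1^TQ_1)$ is nonsingular and $\lambda\to0$. Then $n\operatorname{cov}(\hat\Theta_W)$ converges almost surely to a matrix $\Omega_W$, and $\Omega_W-\Omega_{\Sigma^{-1}}$ is nonnegative definite.*

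The proof is in Appendix C. For diagonal $W$, it also shows that the spline has the same asymptotic variance as the kernel estimator $n^{-1}\sum_{i,j}w_{jj}k(X_{ij})Y_{ij}$. Hence the working independence kernel estimator, with $w_{jj}=1/\sigma_{jj}$, has $\eta_T/\eta_I$ times the asymptotic variance of the optimal spline at the same bandwidth.

### 4.2 Why the Comparison Takes This Form

WLC express efficiency as an ordering of the covariance matrices of the whole fitted vector, for arbitrary $W$ and a common small $\lambda$. For smoothing splines this needs two corrections.

First, replacing $W$ by $W/2$ is the same as doubling $\lambda$. By (5), the working covariance $2\Sigma$ beats $\Sigma$ at a common $\lambda$ by the factor $2^{-1/4}$. A comparison over all $W$ must therefore hold the amount of smoothing fixed.

Second, no choice of smoothing parameters rescues the matrix ordering. Appendix D proves the following.

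**Proposition 1.** *Suppose $\mathbf X_1$ has a joint density, $n>m$, and $W$ is not proportional to $\Sigma^{-1}$. Almost surely, for any two positive smoothing parameters, the covariance matrices of the smoothing spline fitted values under $W$ and $\Sigma^{-1}$ have an indefinite difference.*

### 4.3 Bias and Mean Squared Error

For $g\in H^2$, equations (1) and (2) give the exact bias
$$E\hat g_W(s)-g(s)=-\lambda\int R''g''. \tag{6}$$
Suppose (C1)–(C3) hold, $g\in C^4[0,1]$, and $g''$ and $g'''$ vanish at both endpoints. Two integrations by parts and Theorem 1(b) turn (6) into
$$-h^4\Big\{g''''(s)+\eta(s)\int b\,g''''+o_p(1)\Big\}.$$
Under working independence this is the bias of a fourth-order kernel. In general it can depend on $W$, unlike the leading bias of regression splines (Lin et al., 2004; Zhu, Fung and He, 2008).

The following exact comparison includes the bias and needs none of (C1)–(C3). It is a form of the classical minimax property of regularization (see Li, 1982), and Appendix D contains a proof.

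**Proposition 2.** *For any design with two distinct points and any $\lambda>0$, the smoothing spline with $W=\Sigma^{-1}$ minimizes, among all linear estimators of $g(s)$, the maximum mean squared error over $\{g\in H^2:n\lambda\int(g'')^2\le1\}$.*

## 5 Discussion

The expansion $R\approx k+b$ accounts for both findings of WLC. In (2), the term $Wk(\mathbf X_i)$ gives large weights to the other responses of a subject observed near $s$. With the true covariance, these responses cancel part of the noise. They also bring in values of $g$ far from $s$. The term $Wb(\mathbf X_i)$ removes that contribution by spreading small weights over the whole sample.

The limits of the results should be kept in view. The smoothing spline asymptotics concern an interior point, fixed $m$, fixed $W$ and nonrandom $\lambda$. The conditions on bivariate densities are our formalization of a time-varying covariate, and WLC do not state them. They exclude ties within a subject and deterministic spacing of visits, for which only Theorem 3(c) and Proposition 2 apply.

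We have not proved WLC's matrix ordering for smoothing splines or their unrestricted monotonicity statements, because Sections 4.2 and 3.3 show that these are false. Nor do we claim that the true covariance minimizes the mean squared error for every individual $g$.

## Appendix A Expansion of the Smoothing Spline Weights

We prove Theorem 1. The positive constants $c$ and $C$ do not depend on $n$, $h$ or $v$. Give $H^2$ the Hilbert norm
$$\|v\|_h^2=\int v^2+h^4\int(v'')^2 .$$
Divide $[0,1]$ into intervals with lengths in $[h,2h]$. Rescaling Sobolev's inequality $\sup\{v^2+(v')^2\}\le C\int\{v^2+(v'')^2\}$ to each interval gives
$$\sup\{v^2+h^2(v')^2\}\le Ch^{-1}\|v\|_h^2,\qquad h\|v'\|_2\le C\|v\|_h . \tag{A.1}$$

**Step 1: $A$ controls the norm.** Let $F_n(x)=n^{-1}\sum_{i,j}I(X_{ij}\le x)$ and $F=EF_n$. Since $F_n$ is a sum of $m$ empirical distribution functions, $\sup|F_n-F|=O_p(n^{-1/2})$, which is $o_p(h)$ by (C2). Integration by parts and (A.1) give, uniformly in $v$,
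$$\Big|\,|v|_n^2-\int v^2\,dF\Big|=\Big|2\int vv'(F_n-F)\Big|\le o_p(1)\|v\|_h^2 .$$
Now $F'=\sum_jf_j$ is bounded above and away from zero, and $W$ is positive definite. Hence, with probability tending to one,
$$A(v,v)\ge c\|v\|_h^2\quad\text{and}\quad|v|_n\le C\|v\|_h\qquad\text{for all }v\in H^2. \tag{A.2}$$

**Step 2: the candidate nearly solves (1).** For part (b), choose nonrandom $b_h\in H^2$ with $\|b_h-b\|_2\to0$ and $h^2\|b_h''\|_2\to0$. Any sequence in $H^2$ converging to $b$ in $L^2$ will do if it is traversed slowly enough. For part (a), replace $b$, $b_h$ and $\psi$ by zero throughout. Put $u=k+b_h$.

By the differential equation for $K$, two integrations by parts give
$$\lambda\int k''v''=v(s)-\eta(s)\int kv+\lambda\big[k''v'-k'''v\big]_0^1 .$$
Separating the diagonal and off-diagonal entries of $W$ gives
$$\langle k,v\rangle=\int\eta kv+\int\psi_hv,\qquad \psi_h(x)=\sum_{j\ne l}w_{jl}\int k(y)f_{jl}(y,x)\,dy .$$
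Together with $\langle b,v\rangle=-\int\psi v$, these yield the identity
$$\begin{aligned}A(u,v)-v(s)={}&\{\langle u,v\rangle_n-\langle u,v\rangle\}+\int\{\eta-\eta(s)\}kv+\int(\psi_h-\psi)v\\&+\Big\{\langle b_h-b,v\rangle+\lambda\int b_h''v''\Big\}+\lambda\big[k''v'-k'''v\big]_0^1 .\end{aligned} \tag{A.3}$$
We bound the five terms uniformly over $\|v\|_h\le1$.

1. The first is a centered average of the independent, identically distributed functionals $v\mapsto u(\mathbf X_i)^TWv(\mathbf X_i)$. By (A.1), their dual norms are at most $Ch^{-1/2}|u(\mathbf X_i)|$. Variances add in a Hilbert space, so the expected squared dual norm of the centered average is at most $C(nh)^{-1}\|u\|_2^2\le C(nh^2)^{-1}$. The term is $o_p(1)$.

2. The square of the second is at most
$$Ch^{-1}\int_{-s/h}^{(1-s)/h}\{\eta(s+ht)-\eta(s)\}^2K(t)^2\,dt .$$
This is $o(h^{-1})$ by dominated convergence, and $O(h)$ under (C3).

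3. The third is at most $\|\psi_h-\psi\|_2$. The $\psi_h$ are uniformly bounded, because $\int|k|\le C$ and the $f_{jl}$ are bounded. The term is therefore $O(1)$. In part (b), (C3) and $\int_{\mathbb R}K=1$ give $\psi_h\to\psi$ almost everywhere, so it is $o(1)$.

4. The fourth is at most $C\|b_h-b\|_2+Ch^2\|b_h''\|_2=o(1)$.

5. The fifth is at most $Ch^{-1/2}e^{-c/h}=o(1)$, by (A.1), the exponential decay of $K''$ and $K'''$, and $0<s<1$.

Thus $|A(u,v)-v(s)|\le\varepsilon_n\|v\|_h$ for all $v$, where $\varepsilon_n=o_p(h^{-1/2})$ in part (a) and $\varepsilon_n=o_p(1)$ in part (b).

**Step 3: conclusion.** Take $v=u-R$. By (1) and (A.2), with probability tending to one,
$$c\|v\|_h^2\le A(v,v)=A(u,v)-v(s)\le\varepsilon_n\|v\|_h .$$
Hence $|u-R|_n+\|u-R\|_2\le C\varepsilon_n$. Finally, $\|b_h-b\|_2\to0$ and $E|b_h-b|_n^2\le C\|b_h-b\|_2^2$, so $b_h$ may be replaced by $b$. ∎

## Appendix B Non-Locality of Smoothing Splines

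We prove Theorem 2. Let $e=R-k-b$. Since $R$ depends symmetrically on the subjects, Theorem 1(b) gives, for every $\epsilon>0$,
$$\Pr\{|e(\mathbf X_1)|>\epsilon\}=E\Big[\frac1n\sum_iI\{|e(\mathbf X_i)|>\epsilon\}\Big]\le E\min(1,\epsilon^{-2}|e|_n^2)\to0 .$$
Also $k(\mathbf X_1)\to0$ almost surely. By (2), $\mathbf G_1\to\boldsymbol\Gamma$ in probability.

Now take $v(x)=\psi(x)I(|x-s|>\delta)$ in (3). Then
$$\sum_jE\{\Gamma_jv(X_{1j})\}=m\langle b,v\rangle=-m\int_{|x-s|>\delta}\psi^2<0 .$$
So $\Pr(\Gamma_j\ne0,\ |X_{1j}-s|>\delta)>0$ for some $j$. Any sufficiently small $c>0$ that is not an atom of $|\Gamma_j|$ has the stated property. ∎

## Appendix C Optimality of the True Covariance

We prove Theorem 3.

**(a)** Put $M=W\Sigma W$ and define a seminorm $S$ by
$$S(v)^2=\frac hn\sum_iv(\mathbf X_i)^TMv(\mathbf X_i).$$
By (2), $nh\operatorname{var}\{\hat g_W(s)\}=S(R)^2$. By Theorem 1(a),
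$$|S(R)-S(k)|\le Ch^{1/2}|R-k|_n=o_p(1).$$
The average $S(k)^2$ has variance at most $Ch^2n^{-1}\int k^4=O\{(nh)^{-1}\}$. Its mean is
$$h\sum_jM_{jj}\int k^2f_j+O\Big\{h\Big(\int|k|\Big)^2\Big\}\to\frac{\kappa\,\tau}{\eta(s)^2}.$$
This proves the limit in (5).

With $D=\operatorname{diag}\{f_j(s)\}$, the Cauchy–Schwarz inequality for matrices gives
$$\eta(s)^2=\big[\operatorname{tr}\{(\Sigma^{1/2}WD^{1/2})^T\Sigma^{-1/2}D^{1/2}\}\big]^2\le\operatorname{tr}(DM)\operatorname{tr}(D\Sigma^{-1})=\tau\,\eta_T .$$
Equality holds exactly when $WD^{1/2}\propto\Sigma^{-1}D^{1/2}$.

**(b)** Both choices of $W$ have $\tau=\eta(s)$. By (5), each variance is
$$\kappa\,n^{-1}\lambda^{-1/4}\eta(s)^{-3/4}\{1+o_p(1)\},$$
with $\eta(s)=\eta_I$ and $\eta(s)=\eta_T$ respectively. The quantity $1/\sigma^{jj}$ is the residual variance of the $j$th error after linear regression on the others. Hence $\sigma^{jj}\ge1/\sigma_{jj}$, strictly if that error is correlated with another.

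**(c)** Let $H_W=E(Q_1^TWQ_1)$, which is positive definite. By the strong law of large numbers and $\lambda\to0$,
$$n\operatorname{cov}(\hat\Theta_W)\to\Omega_W=H_W^{-1}E(Q_1^TW\Sigma WQ_1)H_W^{-1}.$$
As in the Gauss–Markov theorem, put $L=H_W^{-1}Q_1^TW-H_{\Sigma^{-1}}^{-1}Q_1^T\Sigma^{-1}$. Expanding the product gives $\Omega_W-\Omega_{\Sigma^{-1}}=E(L\Sigma L^T)$, which is nonnegative definite. ∎

## Appendix D Two Finite Sample Comparisons

Neither result is used in the proofs of Theorems 1–3.

**Proof of Proposition 1.** Let $\mathbf x$ stack the covariates, which are almost surely distinct. Put $\mathbf V=I_n\otimes\Sigma$ and $\mathbf W=I_n\otimes W$. Let $\Psi$ be the symmetric matrix for which $\mathbf z^T\Psi\mathbf z$ is the minimum of $\int(v'')^2$ subject to $v(\mathbf x)=\mathbf z$. Its null space is spanned by $\mathbf 1$ and $\mathbf x$.

The fitted vector is $(I+n\lambda\mathbf W^{-1}\Psi)^{-1}\mathbf Y$, with inverse covariance
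$$\Pi_W=(I+n\lambda\Psi\mathbf W^{-1})\mathbf V^{-1}(I+n\lambda\mathbf W^{-1}\Psi).$$
Let $\Delta=\Pi_W-\Pi_{\Sigma^{-1}}$, where the second matrix may use any positive smoothing parameter. Since $\Psi\mathbf x=0$,
$$\Delta\mathbf x=n\lambda\Psi\mathbf W^{-1}\mathbf V^{-1}\mathbf x,\qquad \mathbf x^T\Delta\mathbf x=0 .$$
If the two covariance matrices were ordered, $\Delta$ would be semidefinite, and so $\Delta\mathbf x=0$. There would then be scalars $\alpha,\beta$ with $(\Sigma W)^{-1}\mathbf X_i=\alpha\mathbf 1+\beta\mathbf X_i$ for all $i$. The differences $\mathbf X_i-\mathbf X_1$ almost surely span $\mathbb R^m$. Hence $(\Sigma W)^{-1}=\beta I$, contrary to assumption. ∎

**Proof of Proposition 2.** Take $W=\Sigma^{-1}$ in (1). Let a linear estimator $\sum_i\mathbf a_i^T\mathbf Y_i$ have variance $\nu^2=\sum_i\mathbf a_i^T\Sigma\mathbf a_i$ and maximum absolute bias $\beta$ over the class. We may assume $\beta<\infty$. By homogeneity and the Cauchy–Schwarz inequality,
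$$\begin{aligned}R(s)&=\sum_i\mathbf a_i^TR(\mathbf X_i)+\Big\{R(s)-\sum_i\mathbf a_i^TR(\mathbf X_i)\Big\}\\&\le\nu\{n\langle R,R\rangle_n\}^{1/2}+\beta\Big\{n\lambda\int(R'')^2\Big\}^{1/2}\le(\nu^2+\beta^2)^{1/2}\{nA(R,R)\}^{1/2}.\end{aligned}$$
Since $A(R,R)=R(s)>0$, the maximum mean squared error $\nu^2+\beta^2$ is at least $R(s)/n$.

For the spline, (2) gives $\nu^2=\langle R,R\rangle_n/n$ and (6) gives $\beta^2\le n^{-1}\lambda\int(R'')^2$. It therefore attains the bound. ∎
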